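# When Data Improve Robust Decisions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng (2026) characterizes the revisions of a set of data-generating processes that raise a maxmin decision-maker's true expected payoff. For monotone decision problems, the revised set must be a refinement that accommodates the truth. For all decision problems, it must be a contraction of the initial set toward the truth. This paper derives both characterizations from one observation. A revision moves each act's worst-case payoff some fraction of the way to its true payoff. The first characterization requires that no fraction exceed one, and the second that all fractions also be equal. The geometric construction in the original proof becomes unnecessary. The paper also gives a short proof of the coverage of Cheng's augmented i.i.d. test.

## 1 Introduction

A decision-maker (DM) who maximizes the worst-case expected payoff over a set of probability laws can use data to discard some of those laws. Doing so can only raise the payoff that the DM regards as guaranteed. It may nevertheless lead to a choice that is worse under the true law.

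The main result of Cheng (2026) determines when this cannot happen, and it has two parts. A revision improves monotone decisions exactly when it shrinks the set and still accommodates the truth (Theorems 1 and 2 there). It improves all decisions exactly when it contracts the set toward the truth (Theorem 4 there). This paper gives a simpler proof of both parts. An example shows the idea.

**Example (Introductory Example).** The next flip of a coin has true probability $0.5$ of heads. The DM initially knows that this probability lies in $[0.2,0.8]$, and data narrow the range to $[0.3,0.6]$. Consider two bets, each paying one unit if it wins.

| | Initial worst case | Revised worst case | True payoff |
|---|---|---|---|
| Bet on heads | 0.2 | 0.3 | 0.5 |
| Bet on tails | 0.2 | 0.4 | 0.5 |

The revision closes one third of the gap between the worst case and the truth for heads, and two thirds for tails. Now add a sure bonus of $0.05$ to the bet on heads. Without the data the DM bets on heads, since $0.25>0.2$. With the data the DM bets on tails, since $0.35<0.4$. The true payoff falls by the amount of the bonus.

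The example is fully general. Up to scale and an added constant, any two acts with a positive gap agree in the first and third columns. If their fractions differ, a small bonus produces a loss. If all acts in a problem have the same fraction $\alpha\in[0,1]$, the revised criterion is an average of the initial criterion and the true payoff, and a change of decision can only help.

In a monotone problem all acts automatically have the same fraction, which gives Theorem 1 below. Across all problems the equality of fractions is a restriction, which gives Theorem 2. The two theorems thus differ in the order of quantifiers: each act has a weight $\alpha$, or one weight $\alpha$ serves every act.

The larger saving is in Theorem 2. The original proof constructs an extremal contraction of the initial set, a contact point, a common supporting hyperplane and a further separating hyperplane. None of these appears here. The only outside result used is that a closed convex set is determined by its support function. The argument needs no compactness, and it covers boundary cases that the geometric construction misses.

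For completeness, Theorem 3 gives a short proof of Cheng's coverage result for the augmented i.i.d. test (Theorem 6 there). Cheng's supplementary Theorem 3(ii) is not reproved, because it fails as stated (Appendix B).

**Outline.** Section 2 sets up the model. Section 3 states the two characterizations, and Section 4 states the coverage result. Section 5 compares the arguments with earlier work. Appendix A contains the proofs, and Appendix B contains two counterexamples.

## 2 The Decision Environment

The model and terminology are Cheng's. Each experiment in an infinite sequence has an outcome in a finite set $S$. A *data-generating process* (DGP) is a product measure $P=P_1\times P_2\times\cdots$ on $S^\infty$. The DM starts with an *initial set* $\mathcal P$ of DGPs that contains the true one, $P^*$. After observing the first $N$ outcomes $\omega^N$, the DM adopts a nonempty *data-revised set* $\mathcal P(\omega^N)\subseteq\mathcal P$.

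An *act* is a bounded measurable real function of the outcomes after date $N$. Constant acts are identified with real numbers. Let $p$ be the law of these future outcomes under $P^*$. Let $K$ and $L$ be the closed convex hulls of the future laws of $\mathcal P$ and $\mathcal P(\omega^N)$, in the topology of setwise convergence. Thus $p\in K$ and $L\subseteq K$. Each act has an initial worst case, a revised worst case and a true payoff:

$$
U(f)=\inf_{Q\in K}\int f\,dQ,\qquad V(f)=\inf_{Q\in L}\int f\,dQ,\qquad W(f)=\int f\,dp .
$$

These definitions give $U\le V$ and $U\le W$. They also give

$$
T(\lambda f+c)=\lambda T(f)+c\qquad\text{for } T\in\{U,V,W\},\ \lambda\ge0,\ c\in\mathbb R. \tag{1}
$$

A *decision problem* $D$ is a nonempty set of acts, compact in the product topology, on which $U$ and $V$ attain their maxima. In particular, every set of two acts is a decision problem. The *benchmark decision* $c(D)$ maximizes $U$ on $D$, and the *data-revised decision* $c(D,\omega^N)$ maximizes $V$. Ties are broken arbitrarily, except that the DM keeps $c(D)$ whenever it maximizes $V$.

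Say that the DM *switches from $f$ to $g$* if $c(D)=f\ne g=c(D,\omega^N)$. By the tie-breaking rule, a switch implies

$$
U(f)\ge U(g)\qquad\text{and}\qquad V(f)<V(g). \tag{2}
$$

Conversely, if $D=\{f,g\}$ and both inequalities are strict, the DM switches from $f$ to $g$.

**Definition 1.** The revised set *accommodates the truth* if $p\in L$, and it *refines* the initial set if $L\ne K$. If it does both, it is a *truth-accommodating refinement*.

The following standard fact restates conditions on sets as conditions on payoffs. Equalities and inequalities between $U$, $V$ and $W$ are meant to hold for every act.

**Lemma 1.** *For every $\alpha\in[0,1]$:*

1. *$p\in L$ if and only if $V\le W$;*
2. *$L=K$ if and only if $V=U$;*
3. *$K=\{p\}$ if and only if $U=W$;*
4. *$L=\alpha p+(1-\alpha)K$ if and only if $V=\alpha W+(1-\alpha)U$.*

## 3 Objective Improvements

**Definition 2.** A revision provides *objective improvement* in a class of decision problems if $W(c(D,\omega^N))\ge W(c(D))$ for every $D$ in the class, with strict inequality for at least one.

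Both sufficiency results rest on the following lemma.

**Lemma 2.** *Suppose that, for some $\alpha\in[0,1]$,*

$$
V(f)=\alpha W(f)+(1-\alpha)U(f) \tag{3}
$$

*for every $f\in D$. Then a switch in $D$ strictly raises the true payoff.*

### 3.1 Monotone Decision Problems

**Definition 3.** A decision problem is *monotone* if there is an act $g$ such that each act in the problem equals $\lambda g+c$ for some $\lambda\ge0$ and $c\in\mathbb R$. It is *basic* if it consists of two acts, one of them constant.

Every basic problem is monotone.

**Theorem 1** (Cheng, 2026, Theorems 1 and 2). *A revision provides objective improvement in monotone decision problems if and only if the revised set is a truth-accommodating refinement. If the revised set does not accommodate the truth, the revision strictly lowers the true payoff in some basic problem.*

Accommodating the truth places $V(g)$ between $U(g)$ and $W(g)$. So $g$ satisfies (3) for some weight, and its nonnegative affine transformations satisfy (3) with the same weight.

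### 3.2 Objective Improvement in All Decisions

**Theorem 2** (Cheng, 2026, Theorem 4). *A revision provides objective improvement in all decision problems if and only if $K\ne\{p\}$ and*

$$
L=\alpha p+(1-\alpha)K\qquad\text{for some }\alpha\in(0,1].
$$

The clause $K\neq\{p\}$ is left implicit in the original statement. If $K=\{p\}$, the benchmark decision is already optimal and no strict improvement is possible.

The proof of necessity is the introductory example with letters in place of numbers. The theorem has the following consequence.

**Corollary 1** (Cheng, 2026, Corollary 3 and Theorem 3(i)). *Given $K$ and $L$, the revision provides objective improvement in all decision problems for at most one $p\in K$. Hence, if the revised set refines the initial set and contains two DGPs with different future laws, then under one of them the revision strictly lowers the true payoff in some non-monotone problem.*

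**Remark 1.** The proofs use only that $L\subseteq K$ are nonempty closed convex sets of probability measures and that $p\in K$. They therefore also cover infinite outcome spaces. They cover dependent experiments as well, with conditional laws in place of future laws.

## 4 Accommodating the Truth with a Finite Sample

Theorem 1 calls for a revision rule that retains the truth. Let $d=|S|\ge2$, let $\Phi_N$ be the empirical distribution of the sample, and let $\bar P^N=N^{-1}\sum_{i\le N}P_i$. Assume that all marginals have full support. Fix $\eta\in(0,1)$, and let $\kappa$ be the $1-\eta$ quantile of the $\chi^2_{d-1}$ distribution.

**Definition 4.** The *augmented i.i.d. test* retains $P\in\mathcal P$ when

$$
T_N(P)\equiv N\sum_{s\in S}\frac{(\Phi_N(s)-\bar P^N(s))^2}{\bar P^N(s)}\le\kappa .
$$

This is Cheng's Gaussian acceptance ellipsoid for the i.i.d. law with marginal $q=\bar P^N$, written in Pearson's form. The two forms agree because the covariance matrix of the first $d-1$ outcome indicators has inverse $\operatorname{diag}(1/q_k)+\mathbf 1\mathbf 1^{\top}/q_d$. Cheng's displayed ellipsoid leaves out the scaling factor $N$, and omitting it only enlarges the region.

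**Theorem 3** (cf. Cheng, 2026, Theorem 6). *Suppose the true DGP $P$ satisfies $N\min_s\bar P^N(s)\to\infty$. Then*

$$
\liminf_{N\to\infty}P\big(T_N(P)\le\kappa\big)\ge1-\eta .
$$

*In particular, the test accommodates the truth with asymptotic level $1-\eta$.*

The hypothesis is weaker than the bound $\inf_{i,s}P_i(s)>0$ used in Cheng's proof. Appendix B shows that positivity of each $P_i(s)$ alone is not enough.

## 5 Related Literature

The characterizations are due to Cheng (2026), whose proofs are the only earlier ones I know. Three devices are taken from that paper: testing an act against a constant, the averaging inequality in Lemma 2, and normalizing two acts before perturbing one of them. What is added here is the use of a separate weight for each act. For Theorem 1, this reduces sufficiency to Lemma 2 and removes a separate comparison of slopes. For Theorem 2, it supplies the two acts of the counterexample directly, since any two acts with different weights will do.

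Cheng instead finds those acts geometrically. The proof takes the smallest contraction of $K$ toward $p$ that contains $L$, and a point where the two boundaries meet. One act $f$ comes from a common supporting hyperplane at that point, and the other from a further separation.

The normalization that follows needs $W(f)>U(f)$, which this construction does not ensure. In planar coordinates on a three-outcome simplex, let $K$ be the disc $x^2+y^2\le2y$, let $L$ be the ellipse $x^2+2y^2\le2y$, and let $p$ be the origin. The smallest contraction containing $L$ is $K$ itself, and the only contact point is $p$. The supporting act then has $W(f)=U(f)$. The proof below is unaffected, because it never needs an extremal act.

Averages such as (3) also arise elsewhere in the maxmin model of Gilboa and Schmeidler (1989). Crès, Gilboa and Vieille (2011) derive sets of weighted averages of priors from a Pareto condition. Gajdos, Hayashi, Tallon and Vergnaud (2008) axiomatize the contraction of a set of priors toward a point. With a single prior, Lemma 2 corresponds to the fact that underreacting to information is no worse than ignoring it; see Morris and Shin (1997) and the discussion in Whitmeyer (2026).

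For the coverage result, Cheng standardizes by the true covariance matrix, bounds its eigenvalues away from zero, and compares two ellipsoids through a Gram matrix. Ye (2026, Supplement S3.1) sketches a related argument for binomial mixtures, using a Gaussian limit for Pearson's statistic, a covariance comparison and Anderson's inequality. The proof below also passes to a Gaussian limit. It replaces the comparisons by the fact that a variance is at most a second moment.

## Appendix A: Proofs of Results

### A.1 Proof of Lemma 1

Give the finite signed measures the weak topology generated by integration against acts. The probability measures form a closed set in this topology. On that set it coincides with setwise convergence, because acts are uniform limits of simple functions.

In a locally convex space, a point outside a nonempty closed convex set is strictly separated from it by a continuous linear functional (Aliprantis and Border, 2006, Corollary 5.80). Here the continuous linear functionals are the integrals of acts. So for nonempty closed convex sets $A$ and $B$ of probability measures,

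$$
A\subseteq B\iff \inf_{Q\in A}\int f\,dQ\ \ge\ \inf_{Q\in B}\int f\,dQ\quad\text{for every act } f .
$$

Apply this to the closed convex sets $K$, $L$, $\{p\}$ and $\alpha p+(1-\alpha)K$. Their infima are $U$, $V$, $W$ and $\alpha W+(1-\alpha)U$, respectively. ∎

### A.2 Proof of Lemma 2

If the DM switches from $f$ to $g$, then (2) and (3) give

$$
0<V(g)-V(f)=\alpha\,[W(g)-W(f)]+(1-\alpha)\,[U(g)-U(f)]\le\alpha\,[W(g)-W(f)].
$$

Hence $W(g)>W(f)$. ∎

### A.3 Proof of Theorem 1

By Lemma 1, a truth-accommodating refinement is a revision with $V\le W$ and $V\ne U$. Note that if $U(g)<x<V(g)$, the DM switches from $x$ to $g$ in the basic problem $\{x,g\}$.

**If.** Take a monotone problem with reference act $g$. Since $U(g)\le V(g)\le W(g)$, the act $g$ satisfies (3) for some $\alpha\in[0,1]$. By (1), so does every act in the problem, and Lemma 2 shows that any switch is a strict gain. Since $V\neq U$, a switch occurs in some basic problem.

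**Only if.** If $W(g)<V(g)$ for some $g$, take $x$ with $U(g)\le W(g)<x<V(g)$. The switch from $x$ to $g$ is then a strict loss. If $V=U$, then (2) rules out every switch, so there is no strict gain. ∎

### A.4 Proof of Theorem 2

By Lemma 1, the stated condition is that $U\ne W$ and that one $\alpha\in(0,1]$ satisfies (3) for all acts.

**If.** By Lemma 2, every switch is a strict gain. Since $V-U=\alpha(W-U)$ is not identically zero, a switch occurs in some basic problem, as in A.3.

**Only if.** The revision never causes a loss and sometimes causes a gain. As in A.3, this gives $U\le V\le W$ and $V\ne U$. In particular, $U\ne W$.

An act with $U(f)=W(f)$ satisfies (3) for every weight. Any other act satisfies it for exactly one weight,

$$
\alpha_f=\frac{V(f)-U(f)}{W(f)-U(f)}\in[0,1].
$$

Suppose that $\alpha_f<\alpha_g$ for two such acts. By (1), positive affine transformations leave the weights unchanged. So we may assume that $U(f)=U(g)=0$ and $W(f)=W(g)=1$. Take $0<\varepsilon<\alpha_g-\alpha_f$ and consider the problem $\{f+\varepsilon,\,g\}$:

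| | $U$ | $V$ | $W$ |
|---|---|---|---|
| $f+\varepsilon$ | $\varepsilon$ | $\alpha_f+\varepsilon$ | $1+\varepsilon$ |
| $g$ | $0$ | $\alpha_g$ | $1$ |

The DM switches from $f+\varepsilon$ to $g$ and loses $\varepsilon$, a contradiction. Therefore all the weights equal a single $\alpha$, which is positive because $V\ne U$. ∎

### A.5 Proof of Corollary 1

Suppose the revision provides objective improvement in all problems under $p$. Then (3) holds for all acts with some $\alpha>0$, and $K$ is not a singleton. Choose an act $f$ whose integral varies on $K$, so that $U(f)+U(-f)<0$. Adding (3) for $f$ and $-f$ gives

$$
V(f)+V(-f)=(1-\alpha)\,[U(f)+U(-f)].
$$

Thus $K$ and $L$ determine $\alpha$. By (3) they also determine $W$, and hence $p$.

For the second claim, objective improvement in all problems fails under at least one of the two DGPs. Under that DGP, Theorem 1 gives a strict gain in some problem and no loss in any monotone problem. So there is a loss in a non-monotone problem. ∎

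### A.6 Proof of Theorem 3

Write $q=\bar P^N$, and define independent centered random vectors in $\mathbb R^S$ by

$$
\xi_{Ni}(s)=\frac{\mathbf 1\{\omega_i=s\}-P_i(s)}{\sqrt{Nq(s)}},\qquad i\le N .
$$

Their sum $Y_N$ satisfies $\|Y_N\|^2=T_N(P)$. For $a\in\mathbb R^S$, the variable $a\cdot\xi_{Ni}$ equals $a(\omega_i)/\sqrt{Nq(\omega_i)}$ minus its mean. Bounding each variance by the second moment gives

$$
\operatorname{Var}(a\cdot Y_N)\le\sum_{i\le N}\sum_{s}P_i(s)\frac{a(s)^2}{Nq(s)}=\|a\|^2 .
$$

Also, $\sum_s\sqrt{q(s)}\,Y_N(s)=0$. So the covariance matrix $C_N$ of $Y_N$ is singular and has all its eigenvalues in $[0,1]$. Symmetric matrices with these properties form a compact set. Pass to a subsequence along which $P(T_N(P)\le\kappa)$ tends to its lower limit and $C_N$ tends to such a matrix $C$.

The Lindeberg–Feller theorem implies that sums of independent centered vectors converge in law to $\mathcal N(0,C)$ if the covariances of the sums tend to $C$ and the summands are bounded by constants tending to zero (van der Vaart, 1998, Proposition 2.27). Here $\|\xi_{Ni}\|^2\le2/(N\min_s q(s))\to0$. So $Y_N$ converges in law to $Y\sim\mathcal N(0,C)$ along the subsequence.

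The variable $\|Y\|^2$ has the law of $\sum_{j=1}^{d-1}\lambda_jZ_j^2$, where $\lambda_j\in[0,1]$ and the $Z_j$ are independent standard normals. The portmanteau theorem, applied to an open ball, now gives along the subsequence

$$
\lim P\big(T_N(P)\le\kappa\big)\ \ge\ \Pr\big(\|Y\|^2<\kappa\big)\ \ge\ \Pr\Big(\sum_{j=1}^{d-1}Z_j^2<\kappa\Big)=1-\eta .
$$

∎

## Appendix B: Two Counterexamples

Neither example is used in the proofs above. Both take $S=\{0,1\}$.

**Positivity alone does not give coverage.** Let $\mathcal P=\{P\}$ with $P_i(1)=2^{-i}/6$, and let $\eta=0.05$, so that $\kappa<4$. The expected number of ones in the sample is some $m<1/6$. If at least one is observed, then

$$
T_N(P)\ge(1-m)^2/m>25/6>\kappa .
$$

For every $N$, the test therefore discards the truth with probability at least $P_1(1)=1/12>\eta$.

**Some non-monotone problems are never harmed.** Cheng's Theorem 3(ii) concerns non-monotone pairs of acts that depend on finitely many experiments, where each act is strictly better under some DGP. It asserts that every such pair admits a truth-accommodating refinement that causes a loss.

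Let $X=2\omega_{N+1}-1$ and $Y=\omega_{N+2}$, and take $f=XY$ and $g=X(1+Y)$. The pair is not monotone, because $f$ is nonconstant but takes a single value on $\{Y=0\}$, where $g$ takes two. Under a DGP with $\mathbb EX=x$ and $\mathbb EY=y$, the expected payoffs are $xy$ and $x(1+y)$. Their difference $x$ takes both signs. There are two kinds of sets of DGPs.

- If the set has a member with $x<0$, its maxmin criterion strictly prefers $f$. Indeed, on such members $x(1+y)$ is negative and at most $2xy$, while on all other members both payoffs are nonnegative.
- If $x\ge0$ throughout the set, then $g$ is weakly better under every law in its closed convex hull.

A switch to $f$ requires the revised set to be of the first kind. The initial set is then also of the first kind, so the benchmark is already $f$ and no such switch occurs. A switch to $g$ requires the revised set to be of the second kind, and it then causes no loss under any accommodated law. Hence no truth-accommodating refinement causes a loss in $\{f,g\}$.

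## References

Aliprantis, C. D. and K. C. Border (2006). *Infinite Dimensional Analysis*, 3rd ed. Springer.

Cheng, X. (2026). "Improving Robust Decisions with Data." arXiv:2310.16281, first posted October 2023. Result numbers refer to the February 2026 version.

Crès, H., I. Gilboa and N. Vieille (2011). "Aggregation of Multiple Prior Opinions." *Journal of Economic Theory* 146, 2563–2582.

Gajdos, T., T. Hayashi, J.-M. Tallon and J.-C. Vergnaud (2008). "Attitude toward Imprecise Information." *Journal of Economic Theory* 140.

Gilboa, I. and D. Schmeidler (1989). "Maxmin Expected Utility with Non-Unique Prior." *Journal of Mathematical Economics* 18, 141–153.

Morris, S. and H. S. Shin (1997). "The Rationality and Efficacy of Decisions under Uncertainty and the Value of an Experiment." *Economic Theory* 9, 309–324.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

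Whitmeyer, M. (2026). "Blackwell-Monotone Updating Rules." arXiv:2302.13956.

Ye, K. (2026). "Variance-Adaptive Confidence Regions for Fixed-Benchmark Binomial Mixtures, with Application to LLM Evaluation." arXiv:2611.21266.
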